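# LMI Computation of Isolated Almost Stabilizing Solutions of Sign-Indefinite Coupled Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ait Rami and El Ghaoui solved the coupled Riccati equations of a mean-square stabilizable jump linear system by linear matrix inequalities (LMI's), assuming positive semidefinite state weights and positive definite control weights. Their theorem holds even when no solution is stabilizing. We treat arbitrary symmetric state weights and invertible symmetric control weights. We construct an LMI of polynomial size in which at most one value of the Riccati unknown is feasible, and any feasible value is an almost stabilizing solution. A real almost stabilizing solution is always obtained in this way if it is isolated among the complex symmetric almost stabilizing solutions with positive semidefinite imaginary part. This condition follows from the hypotheses of Ait Rami and El Ghaoui. If the solutions are only known to be isolated over the reals, deciding existence is NP-hard. Our LMI is exact but not strictly feasible, and we claim no running-time bound.

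## Notation

Matrices and subspaces without a mode index are $N$-tuples, and relations between them hold mode by mode. We write $Z[\xi]=\xi^*Z\xi$ and $\mathbf i=\sqrt{-1}$. For $X=X^T$, $\operatorname{Im}X$ is the entrywise imaginary part and $\operatorname{gr}X=\{(x,Xx)\}$. For $\xi=(x,p)$ we put

$$J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad \omega(\xi,\xi')=\xi^TJ\xi',\qquad h(\xi)=-\mathbf i\,\xi^*J\xi=2\operatorname{Im}(x^*p).$$

The $\omega$-orthogonal complement of $V$ is $V^\omega$. We call $V$ isotropic, coisotropic, or Lagrangian if $V\subset V^\omega$, $V\supset V^\omega$, or $V=V^\omega$, respectively.

## I. Introduction

We study the coupled Riccati equations

$$\mathcal R_i(X):=A_i^TX_i+X_iA_i-X_iG_iX_i+\sum_{j=1}^N\pi_{ij}X_j+Q_i=0,\qquad i=1,\dots,N, \tag{1}$$

where $G_i=B_iR_i^{-1}B_i^T$ and the unknowns are symmetric of order $n$. The data are real, $Q_i$ and $R_i$ are symmetric, and $R_i$ is invertible. Neither $Q_i$ nor $R_i$ is assumed to have a sign. The underlying system is

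$$\dot x=A_{r(t)}x+B_{r(t)}u, \tag{2}$$

where $r$ is a Markov chain with generator $(\pi_{ij})$. Indefinite $R_i$ occur in $H_\infty$ control and in zero-sum games [16], [20].

Suppose that $Q_i\ge0$, $R_i>0$, and (2) is mean-square stabilizable. Ait Rami and El Ghaoui [1, Theorem 3.1] proved that the LMI problem

$$\text{maximize }\sum_i\operatorname{Tr}X_i\quad\text{subject to }\mathcal R(X)\ge0 \tag{3}$$

has a unique maximizer, which solves (1) and dominates every feasible point. This maximal solution need not be stabilizing. It is always almost stabilizing, or *strong*; see [5], [7].

The method was extended to indefinite weights and control-dependent noise by Ait Rami and Zhou [2], and with jumps by Li, Zhou, and Ait Rami [12]. These extensions keep the matrix inverted in the quadratic term positive, so that the Riccati map is concave. When $G_i$ is indefinite, (3) is in general not convex, and a maximal solution need not exist.

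For indefinite quadratic terms, a change of variables handles positive definite solutions of the $H_\infty$ inequalities [1, Section IV]. There are also iterations over definite Riccati equations, due to Lanzon *et al.* [11], Dragan and Ivanov [6], and Wang [18], [19]. All of these aim at a stabilizing solution. For $N=1$, strong solutions can be studied through invariant subspaces of a Hamiltonian matrix [8], [13]. We know of no earlier exact convex method for strong, nonstabilizing solutions of general sign-indefinite coupled equations.

We give such a method. Stabilizability and both sign conditions are replaced by one local condition, *isolation*, which they imply. Isolation also holds whenever (1) has finitely many complex solutions. The main step is to show that a nonnegative quadratic form that is nondecreasing along the associated Hamiltonian system vanishes on the graph of an isolated strong solution. Such forms are found by LMI's, and at most $nN$ rounds determine the graph.

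Several tools come from earlier work. The rounds resemble the deflation behind the Hamiltonian Schur form [13]. Sun, Yuan, and Zuo [17] compute the projector onto a stabilizable subspace by trace maximization. We merge the rounds using facial reduction [3] and Ramana's encoding of it [14]. Solving in a matrix half-plane follows Helton, Rashidi Far, and Speicher [10]. For a single quadratic matrix equation, the link between isolation and stability under perturbation is classical [4].

Section II defines isolation, and Section III states the main result. Section IV covers other equations, Section V shows a limit of the approach, and Section VI gives examples. The proofs are in the Appendix.

## II. Preliminaries

For a complex symmetric tuple $X$, define the closed-loop operator

$$\mathcal L_X(Y)_i=(A_i-G_iX_i)^*Y_i+Y_i(A_i-G_iX_i)+\sum_j\pi_{ij}Y_j .$$

Let $\alpha(\cdot)$ denote the largest real part of an eigenvalue.

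**Definition 2.1.** A complex symmetric solution $X$ of (1) is *stabilizing* if $\alpha(\mathcal L_X)<0$, and *strong* if $\alpha(\mathcal L_X)\le0$.

For real $X$, stabilizing means that $u=-R_i^{-1}B_i^TX_ix$ makes (2) mean-square stable. Strong means that the second moments grow at most polynomially.

**Definition 2.2.** A real strong solution $P$ is *isolated* if some neighborhood of $P$ contains no other strong solution $X$ with $\operatorname{Im}X\ge0$.

We use the following standard facts on positive operators [5, Chapter 3].

**Theorem 2.1.** *Let $\Psi$ be a linear map on Hermitian tuples that preserves positive semidefiniteness, and let $\mathcal L(Y)_i=F_i^*Y_i+Y_iF_i+\Psi(Y)_i$.*

1. *Both $\mathcal L$ and its adjoint have a positive semidefinite eigenvector for the eigenvalue $\alpha(\mathcal L)$.*
2. *$\alpha(\mathcal L)<c$ if and only if $\mathcal L(Y)<cY$ for some $Y>0$.*
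3. *If $\mathcal L(Y)\ge cY$ for some nonzero $Y\ge0$, then $\alpha(\mathcal L)\ge c$.*

*Moreover, $\alpha(\Psi)$ is the spectral radius of $\Psi$.*

## III. Main Result

In mode $i$, let $w$ collect a vector $x\in\mathbb R^n$ and vectors $p_j\in\mathbb R^n$, for $j=i$ and for each $j$ with $\pi_{ij}>0$. Put

$$H_iw=\Big(A_ix-G_ip_i,\ \ -Q_ix-A_i^Tp_i-\sum_j\pi_{ij}p_j\Big).$$

For $N=1$, this is the usual Hamiltonian matrix. For a tuple $Z$ of real symmetric matrices of order $2n$, define symmetric matrices $L_i(Z)$ by

$$L_i(Z)[w]=2(x,p_i)^TZ_iH_iw+\sum_j\pi_{ij}Z_j[(x,p_j)]. \tag{4}$$

The list $\mathcal O_i$ of *outputs* of mode $i$ consists of the pair $(H_i,i)$ and the pairs $(w\mapsto(x,p_j),\,j)$. For subspaces $V_j\subset\mathbb R^{2n}$, let

$$\mathcal W_i(V)=\{w:\ Ow\in V_j\text{ for all }(O,j)\in\mathcal O_i\},$$

$$\mathcal C(V)=\{Z\ge0:\ Z_iV_i^\omega=0\text{ and }L_i(Z)\ge0\text{ on }\mathcal W_i(V),\text{ for all }i\}.$$

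Starting from $V_i^0=\mathbb R^{2n}$, define

$$V_i^{t+1}=V_i^t\cap\bigcap_{Z\in\mathcal C(V^t)}\ker Z_i. \tag{5}$$

Each round of (5) is an LMI problem:

$$\text{maximize }\sum_i\operatorname{Tr}\Xi_i\quad\text{subject to }0\le\Xi\le I,\quad \Xi\le Z,\quad Z\in\mathcal C(V^t). \tag{6}$$

Indeed, $\mathcal C(V^t)$ is a convex cone, so it has an element of largest range. The unique optimal $\Xi$ is the orthogonal projector onto that range.

All the rounds can be written as one LMI. Let $L^*$ be the adjoint of $L$, and put

$$\Gamma(\Pi)_i=\sum_{(O,j)\in\mathcal O_i}O^T\Pi_jO,\qquad m=nN(N+3),\qquad \Pi^0=0,\quad D^0=I.$$

The variables $D^t$ and $\Pi^t$ will describe $V^t$ and its orthogonal complement. For each $t=0,\dots,nN-1$, take new auxiliary variables and impose

$$0\le Z\le JD^tJ^T,\quad L(Z)\ge S+S^T,\quad\begin{bmatrix}\Gamma(\Pi^t)&S\\S^T&I\end{bmatrix}\ge0,\quad\Pi^{t+1}=\Pi^t+Z, \tag{7a}$$

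$$\Theta\ge0,\quad O\Theta_iO^T\le D_j^t\ \text{ for }(O,j)\in\mathcal O_i,\quad Y^0=J\Pi^tJ^T,\quad M^0=0, \tag{7b}$$

then, for $s=1,\dots,m$,

$$\begin{gathered}Y^s\ge0,\quad0\le M^s\le\Theta,\quad\begin{bmatrix}Y^{s-1}&S^s\\(S^s)^T&I\end{bmatrix}\ge0,\quad\begin{bmatrix}M^{s-1}&T^s\\(T^s)^T&\Theta\end{bmatrix}\ge0,\\ Y^s+S^s+(S^s)^T+L^*\big(M^s+T^s+(T^s)^T\big)=0,\end{gathered} \tag{7c}$$

and

$$0\le D^{t+1}\le D^t,\qquad D^{t+1}\le Y^m. \tag{7d}$$

The final constraints, with a scalar variable $\tau$, are

$$\begin{bmatrix}D_i^{nN}&\begin{bmatrix}I\\X_i\end{bmatrix}\\ \begin{bmatrix}I&X_i\end{bmatrix}&\tau I\end{bmatrix}\ge0,\qquad i=1,\dots,N. \tag{7e}$$

All variables are real, and all but $S,S^s,T^s$ are symmetric. The size of (7) is polynomial in $n$ and $N$. Its coefficients are polynomials of degree at most two in $A_i,G_i,Q_i,\pi_{ij}$. Let $\mathcal P$ be the set of tuples $X$ that occur in feasible points of (7).

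**Theorem 3.1.** *Let $Q_i$ be symmetric, and let $R_i$ be symmetric and invertible.*

1. *The set $\mathcal P$ is empty or a singleton.*
2. *If $X\in\mathcal P$, then $X$ is a real strong solution of (1), and $V^{nN}=\operatorname{gr}X$.*
3. *If (1) has an isolated real strong solution $P$, then $\mathcal P=\{P\}$.*

Although isolation is a local condition, it amounts to well-posedness in the following sense.

**Theorem 3.2.** *For a real strong solution $P$ of (1), the following are equivalent.*

1. *$P$ is isolated.*
2. *$P$ is the only strong solution with $\operatorname{Im}X\ge0$. In particular, it is the only real one.*
3. *Let real $A^\nu\to A$ and complex symmetric $Q^\nu\to Q$, with $\operatorname{Im}Q^\nu\ge0$. Whenever the equations with these data have stabilizing solutions $X^\nu$, we have $X^\nu\to P$.*

**Theorem 3.3.** *Equation (1) has an isolated real strong solution $P$, and hence $\mathcal P=\{P\}$, in each of the following cases.*

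1. *$R>0$, system (2) is mean-square stabilizable, and (3) is feasible. Then $P$ is the maximal solution.*
2. *$P$ is a real strong solution, and no nonzero complex symmetric $\Delta$ with $\operatorname{Im}\Delta\ge0$ satisfies both $\mathcal L_P(\Delta)=0$ and $\Delta G\Delta\in\operatorname{range}\mathcal L_P$.*
3. *$P$ is a real strong solution, and (1) has finitely many complex symmetric solutions.*

Case 1 contains every equation covered by [1, Theorem 3.1]. Case 2 contains all stabilizing solutions, as well as strong solutions that are ordinary double roots. The finiteness in case 3 holds, for instance, when $n=1$ and all $G_i\ne0$. Under this finiteness, (7) is feasible exactly when a real strong solution exists.

*Remark.* When $R>0$, problem (3) is much smaller and remains preferable. We make no claim about the behavior of (6) or (7) under rounding errors.

## IV. Other Nonstandard Riccati Equations

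Put $z=(x,u)$ and $E=[\,I\ \ 0\,]$. Give mode $i$ a real symmetric weight $W_i$ and finitely many branches $k$. Each branch has a rate $\lambda_k>0$, a real matrix $C_k$, and a destination mode $j(k)$. Sums over $k$ run over the branches of mode $i$.

*Jumps, Multiplicative Noise, and State Discontinuities.* With real drift matrices $F_i$, let

$$\mathcal M_i(X)=W_i+E^TX_iF_i+F_i^TX_iE+\sum_k\lambda_kC_k^TX_{j(k)}C_k. \tag{8}$$

Noise on the state and control corresponds to branches with $j(k)=i$. Let $w$ be coordinates on the space of vectors $(z,p,v,(p_k))$ satisfying

$$W_iz+E^Tv+F_i^Tp+\sum_k\lambda_kC_k^Tp_k=0. \tag{9}$$

The outputs are $\chi=(x,p)$ and $\eta=(F_iz,v)$ in mode $i$, and $\chi_k=(C_kz,p_k)$ in mode $j(k)$. Set

$$L_i(Z)[w]=2\chi^TZ_i\eta+\sum_k\lambda_kZ_{j(k)}[\chi_k].$$

To recover (1), take $W_i=\operatorname{diag}(Q_i,R_i)$ and $F_i=[\,A_i+\frac12\pi_{ii}I\ \ B_i\,]$, with one branch $(\pi_{ij},E,j)$ for each positive rate. Then $\eta=H_iw+\frac12\pi_{ii}\chi$, so $L$ and $\mathcal W$ agree with those of Section III.

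*Discrete-Time Systems.* Here

$$\mathcal M_i(X)=W_i-E^TX_iE+\sum_k\lambda_kC_k^TX_{j(k)}C_k. \tag{10}$$

Replace (9) by $W_iz-E^Tp+\sum_k\lambda_kC_k^Tp_k=0$. The outputs are $\chi$ and the $\chi_k$, and

$$L_i(Z)[w]=\sum_k\lambda_kZ_{j(k)}[\chi_k]-Z_i[\chi].$$

In both cases, $X$ is a *solution* if the lower right block of each $\mathcal M_i(X)$ is invertible and has zero Schur complement. Then $\ker\mathcal M_i(X)=\{(x,K_ix)\}$ for a gain $K_i$. The solution is *strong* if the closed-loop second-moment operator has $\alpha\le0$ in case (8), or spectral radius at most one in case (10). Isolation is defined as before. In (7), let $m$ be the sum over the modes of $2n+\dim w$.

**Theorem 4.1.** *For (8) and (10), the set $\mathcal P$ has at most one element. An element $X\in\mathcal P$ is a strong solution, provided the lower right blocks of $\mathcal M(X)$ are invertible. Every isolated real strong solution belongs to $\mathcal P$.*

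## V. Problems Not Amenable to the Method

The complex solutions in Definition 2.2 cannot be ignored.

**Theorem 5.1.** *Deciding whether (1), with rational data, has a real strong solution is NP-hard. This remains true when (2) is mean-square stabilizable and (1) has finitely many real symmetric solutions.*

Thus, unless exact LMI feasibility is itself NP-hard, no LMI constructible in polynomial time can test existence for all equations whose solutions are isolated over the reals. The instances in the proof can also have several real strong solutions, so real isolation does not imply uniqueness.

## VI. Numerical Examples

Both examples are scalar and are worked out exactly.

First take $N=2$, $A_i=B_i=\pi_{12}=\pi_{21}=1$, and $Q=R=(1,-1)$. Equation (1) reads

$$X_1-X_1^2+X_2+1=0,\qquad X_2+X_2^2+X_1-1=0.$$

Its only complex solutions are $P=(1,-1)$ and $(-1,1)$. Neither is maximal or stabilizing, and problem (3) is unbounded. The operator $\mathcal L_P$ has eigenvalues $0$ and $-2$, so $P$ is an isolated strong solution. Put $e_j=p_j-P_jx$. For $Z_i[(x,p)]=(p-P_ix)^2$, formula (4) gives

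$$L_1(Z)[w]=L_2(Z)[w]=(e_1-e_2)^2.$$

Hence the first round already yields $V^1=\operatorname{gr}P$.

Next take $B_i=1$, $Q_i=0$, and arbitrary signs $R_i=\pm1$. For $i<N$, let $A_i=\frac12$ and let $\pi_{i,i+1}=1$ be the only positive rate out of mode $i$. Let mode $N$ be absorbing, with $A_N=0$. The equations are

$$X_{i+1}=R_iX_i^2\quad(i<N),\qquad X_N^2=0.$$

The only solution is $0$, and it is strong. By Theorem 3.1, every form in $\mathcal C(V^t)$ is $Z_i[(x,p)]=z_ip^2$. For $i<N$,

$$L_i(Z)[w]=-2z_ip_ip_{i+1}+z_{i+1}p_{i+1}^2.$$

This forces $z_i=0$ until $p_{i+1}=0$ has been imposed. Each round therefore settles one mode, and all $nN$ rounds are needed.

## VII. Conclusion

An LMI can determine the strong solution of coupled Riccati equations without concavity of the Riccati map. It is enough that the solution be isolated in the sense of Definition 2.2, a condition that the classical hypotheses imply. Whether (7) can be replaced by a strictly feasible LMI problem of comparable size is left open.

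## Appendix

### A. Hamiltonian Relations

In Parts A–C, real subspaces are identified with their complexifications.

Give each mode a space $\mathcal S_i=\mathbb C^{2n_i}$, with $n_i\ge0$, and a finite list of successor modes, with repetitions allowed. For a tuple $Y$ of spaces or maps, $\hat Y_i$ is the direct sum over the successors of $i$. We extend $J$, $\omega$, and $h$ to direct sums.

A *relation* is a tuple of subspaces $\Lambda_i\subset\mathcal S_i\times\hat{\mathcal S}_i$ that are Lagrangian for the form $\omega(\xi,\xi')-\omega(\zeta,\zeta')$ on pairs $(\xi,\zeta)$. It is *dissipative* if $h(\xi)\ge h(\zeta)$ on $\Lambda$. For a real relation, equality holds.

A tuple of subspaces $U$ is *invariant*, with *dynamics* $\Phi$, if the linear maps $\Phi_i:U_i\to\hat U_i$ satisfy $(\xi,\Phi_i\xi)\in\Lambda_i$ for all $\xi\in U_i$. Let $\rho(\Phi)$ be the spectral radius of $Y\mapsto\Phi^*\hat Y\Phi$. We need two observations.

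* If $\Phi$ is block triangular, $\rho(\Phi)$ is the larger of the values for its two diagonal blocks. One inequality follows by restriction and passage to the quotient. For the other, apply Theorem 2.1(2) to both blocks and give a small weight to the form on the invariant block.
* If $U,U'$ are invariant with dynamics $\Phi,\Phi'$, then

$$\rho(\Phi)\rho(\Phi')<1\quad\Longrightarrow\quad\omega(U,U')=0. \tag{11}$$

To obtain (11), iterate $\omega(\xi,\xi')=\omega(\Phi\xi,\Phi'\xi')$ and use the Cauchy–Schwarz inequality.

A *solution* of $\Lambda$ is an invariant tuple $\ell$ of Lagrangian subspaces, with $h\ge0$ on $\ell$ and with dynamics satisfying $\rho\le1$. It is *regular* if $\Lambda\cap(0\times\hat\ell)=0$, in which case its dynamics is unique. It is *isolated* if some neighborhood in the product of Grassmannians contains no other solution.

For (8), and thus for (1), let $\Lambda_i$ consist of the pairs

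$$\xi=\frac{\chi-\eta}{\sqrt2},\qquad\zeta=\Big(\frac{\chi+\eta}{\sqrt2},\ (\sqrt{\lambda_k}\,\chi_k)_k\Big),$$

with successors $i$ and the $j(k)$. For (10), take $\xi=\chi$ and $\zeta=(\sqrt{\lambda_k}\,\chi_k)_k$. In both cases,

$$L_i(Z)[w]=\hat Z_i[\zeta]-Z_i[\xi], \tag{12}$$

and $\mathcal W_i(V)$ corresponds to $\Lambda_i\cap(V_i\times\hat V_i)$.

To check that $\Lambda$ is a relation in case (8), use the coordinates

$$a=\big(x,F_iz,(\sqrt{\lambda_k}C_kz)_k\big)=:\mathsf Tz,\qquad b=\big(v,p,(\sqrt{\lambda_k}p_k)_k\big).$$

In case (10), use $a=(x,(\sqrt{\lambda_k}C_kz)_k)$ and $b=(-p,(\sqrt{\lambda_k}p_k)_k)$. The form on pairs becomes $b^Ta'-a^Tb'$, and

$$\Lambda_i=\{(\mathsf Tz,b):W_iz+\mathsf T^Tb=0\}.$$

A vector $(a',b')$ is orthogonal to $\Lambda_i$ exactly when $(-\mathsf T^Tb',a')=(W_iz',\mathsf Tz')$ for some $z'$, that is, when it lies in $\Lambda_i$. This computation also allows complex symmetric $W_i$, and then

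$$h(\xi)-h(\zeta)=2(\operatorname{Im}W_i)[z]. \tag{13}$$

**Lemma A.1.** *Let $W$ and $X$ be complex symmetric, with the lower right blocks of $\mathcal M(X)$ invertible. Then $\operatorname{gr}X$ is invariant with $\rho\le1$ if and only if $X$ is a strong solution. In that case $\Lambda\cap(0\times\widehat{\operatorname{gr}X})=0$. If $X$ is stabilizing, then $\rho<1$.*

*Proof.* The elements of $\Lambda_i$ with all components in the graphs are given by the vectors $z\in\ker\mathcal M_i(X)$. These are the vectors $(x,K_ix)$ with $x$ in the kernel of the Schur complement. In discrete time this proves the lemma, since the dynamics is the closed loop itself.

In continuous time, let $\tilde A_ix=F_i(x,K_ix)$ and $\Omega=(I-\tilde A)/\sqrt2$. The state part of $\xi$ is $\Omega_ix$. Hence $\operatorname{gr}X$ is invariant exactly when $X$ is a solution and $\Omega$ is invertible, and then $\xi=0$ forces $\zeta=0$.

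Write the closed-loop operator as $\mathcal L(Y)=\tilde A^*Y+Y\tilde A+\Psi(Y)$, with $\Psi$ positive. If $X$ is strong, Theorem 2.1(3) shows that no $\tilde A_i$ has the eigenvalue $1$, so $\Omega$ is invertible. Whenever the graph is invariant,

$$\mathcal L(Y)=\Omega^*(\Phi^*\hat Y\Phi-Y)\Omega. \tag{14}$$

Suppose that $\rho>1$, with eigenvector $Y\ge0$. Since $2\Omega^*Y\Omega\ge Y-\mathcal L(Y)$, identity (14) gives

$$\mathcal L(Y)\ge\frac{\rho-1}{\rho+1}Y,$$

so $\alpha(\mathcal L)>0$.

Conversely, suppose that $\mathcal L(Y)=\alpha Y$ with $\alpha>0$ and $0\ne Y\ge0$. If $Y_ix=0$, then $\Psi(Y)_i[x]=0$, and hence $Y_i\tilde A_ix=0$. Thus $\Omega^*Y\Omega\le cY$ for some $c>0$. Now (14) gives $\Phi^*\hat Y\Phi\ge(1+\alpha/c)Y$, so $\rho>1$.

The last assertion follows from (14) and Theorem 2.1(2). ∎

Note that $h\ge0$ on $\operatorname{gr}X$ exactly when $\operatorname{Im}X\ge0$. Lagrangian subspaces near a graph are graphs of symmetric matrices. So the graph of an isolated real strong solution is a real, regular, isolated solution of $\Lambda$.

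### B. Three Lemmas

**Lemma A.2.** *Let $\ell$ be a real, regular, isolated solution of a real relation $\Lambda$. Given a neighborhood of $\ell$, every dissipative relation close enough to $\Lambda$ has a solution in that neighborhood.*

*Proof. Step 1: coordinates.* Choose real symplectic coordinates in which $\ell_i=\{p=0\}$. The dynamics $\Phi$ of $\ell$ is unique, hence real. Write $\xi=(x,p)$ and $\zeta=(y,q)$.

If an element of $\Lambda_i$ has $x=0$ and $q=0$, pairing it with the graph of $\Phi_i$ gives $p=0$. Regularity then gives $y=0$. So $\Lambda$ and all nearby relations have the form

$$\begin{bmatrix}p\\y\end{bmatrix}=\mathsf M\begin{bmatrix}x\\q\end{bmatrix},\qquad\mathsf M=\mathsf M^T=\begin{bmatrix}a&b^T\\b&c\end{bmatrix}.$$

The matrix $\mathsf M^0$ of $\Lambda$ is real, with $a=0$ and $b=\Phi$. Since $h(\xi)-h(\zeta)=2(\operatorname{Im}\mathsf M)[(x,q)]$, dissipativity means $\operatorname{Im}\mathsf M\ge0$. When $I-c\hat X$ is invertible, $\operatorname{gr}X$ is invariant exactly when

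$$X=f(X):=a+b^T\hat X(I-c\hat X)^{-1}b,$$

and its dynamics is $(I-c\hat X)^{-1}b$.

*Step 2: strictly dissipative data.* Let $\operatorname{Im}\mathsf M\ge\delta I$ with $\delta>0$, and let $\operatorname{Im}X\ge0$. Every element of the relation with $q=\hat Xy$ satisfies

$$\operatorname{Im}(x^*p)\ge\delta|(x,q)|^2+(\operatorname{Im}\hat X)[y]. \tag{15}$$

For $x=0$, this gives $q=0$ and then $y=0$. So $I-c\hat X$ is invertible. Since $|p|\le\|\mathsf M\|\,|(x,q)|$, inequality (15) also gives

$$\operatorname{Im}f(X)\ge\delta I,\qquad\|f(X)\|\le\|\mathsf M\|^2/\delta.$$

Brouwer's theorem yields a symmetric fixed point $X(\mathsf M)$ with $\operatorname{Im}X(\mathsf M)\ge0$. By (15) and Theorem 2.1(2), every such fixed point has $\rho<1$. By (11), it is unique. Uniqueness and the local bound show that $X(\mathsf M)$ is continuous on $\{\operatorname{Im}\mathsf M>0\}$.

*Step 3: $X(\mathsf M)$ takes arbitrarily small values arbitrarily near $\mathsf M^0$.* In $\mathsf M^0$, replace $\Phi$ by $\theta\Phi$, with $\theta<1$ close to one. Then $f(0)=0$, and the derivative $\Delta\mapsto\theta^2\Phi^T\hat\Delta\Phi$ has spectral radius below one. In a suitable norm, $f$ is therefore a strict contraction of every small closed ball about $0$.

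Fix such a ball and add $\mathbf i\varepsilon I$ to the data. For small $\varepsilon>0$, the new map is still a contraction of the ball into itself. Its iterates from $0$ have nonnegative imaginary part, so they converge to $X(\mathsf M)$. Thus $X(\mathsf M)$ lies in the ball.

*Step 4: connectedness.* Take any $r>0$ small enough that $I-c\hat X$ is invertible for $\|X\|\le r$ and $\mathsf M$ near $\mathsf M^0$, and that $X=0$ gives the only solution of $\Lambda$ in this ball.

There is an open ball $\mathcal B$ about $\mathsf M^0$ such that $\|X(\mathsf M)\|\ne r$ on $\mathcal B^+=\mathcal B\cap\{\operatorname{Im}\mathsf M>0\}$. Otherwise, by continuity of $f$ and of the spectral radius, a limit would give a solution of $\Lambda$ of norm $r$.

The set $\mathcal B^+$ is convex. By Steps 2 and 3, $\|X(\mathsf M)\|<r$ throughout $\mathcal B^+$. For any dissipative $\mathsf M\in\mathcal B$, a cluster point of $X(\mathsf M+\mathbf i\varepsilon I)$ as $\varepsilon\downarrow0$ gives a solution of norm at most $r$. ∎

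**Lemma A.3.** *Let $\Lambda$ be a real relation. Let $\mathcal C$ be the cone of real $Z\ge0$ with $Z[\xi]\le\hat Z[\zeta]$ on $\Lambda$.*

1. *If $Z\in\mathcal C$, then $(\ker Z)^\omega$ is invariant with $\rho\le1$.*
2. *Every $Z\in\mathcal C$ vanishes on every real, regular, isolated solution $\ell$.*
3. *If some $n_i>0$, then $\mathcal C\ne\{0\}$.*

*Proof.* 1) Write $Z=C^TC$, with $C$ real and of full row rank. Since $|C\xi|\le|\hat C\zeta|$ on $\Lambda$, there are real matrices $T_i$ with $\|T_i\|\le1$ such that

$$C\xi=T^T\hat C\zeta\quad\text{on }\Lambda. \tag{16}$$

Thus each pair $(JC^Ta,\,J\hat C^TTa)$ is orthogonal to $\Lambda$, and so belongs to $\Lambda$. Hence $(\ker Z)^\omega=\operatorname{range}JC^T$ is invariant. In the coordinates $a$, its dynamics is the contraction $T$.

2) Put $\mathsf h=-\mathbf iJ$, a Hermitian matrix with $\mathsf h^2=I$, and let $K=C\mathsf hC^T$. Conservation of $h$ on the pairs just found gives $K=T^T\hat KT$. For small $s>0$ we therefore have $I+sK>0$ and

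$$T^T(I+s\hat K)T\le I+sK.$$

So $(I+s\hat K)^{1/2}T(I+sK)^{-1/2}$ and its adjoint are contractions. With (16), this yields

$$(I+sK)^{-1}[C\xi]\le(I+s\hat K)^{-1}[\hat C\zeta]\quad\text{on }\Lambda. \tag{17}$$

Now define

$$g=\exp\big(-\operatorname{artanh}(s\,\mathsf hZ)\big).$$

The matrix $\mathsf hZ$ satisfies $(\mathsf hZ)^TJ+J\mathsf hZ=0$, and so do its odd powers. Hence $g^TJg=J$. Also $(\mathsf hZ)^*\mathsf h=\mathsf h(\mathsf hZ)$, and therefore

$$g^*\mathsf hg=\mathsf hg^2=\mathsf h(I-s\mathsf hZ)(I+s\mathsf hZ)^{-1}=\mathsf h-2sC^T(I+sK)^{-1}C. \tag{18}$$

By (17) and (18), the relation

$$\Lambda^s=\{(g\xi,\hat g\zeta):(\xi,\zeta)\in\Lambda\}$$

is dissipative. It tends to $\Lambda$ as $s\downarrow0$. By Lemma A.2, it has solutions $\ell^s$ tending to $\ell$.

The tuple $g^{-1}\ell^s$ is Lagrangian and invariant for $\Lambda$, with $\rho\le1$. On it, (18) gives

$$h(\xi)\ge2s(I+sK)^{-1}[C\xi]\ge0. \tag{19}$$

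It is thus a solution of $\Lambda$. By isolation, it equals $\ell$ for small $s$. Since $\ell$ is real, $h=0$ on $\ell$, and (19) gives $C\ell=0$.

3) Suppose that $\mathcal C=\{0\}$. Apply the minimax theorem to the positive semidefinite tuples of total trace one. It gives real matrices $\Sigma_i\ge0$, with ranges in $\Lambda_i$ and blocks $\Sigma^{11},\Sigma^{21},\Sigma^{22}$, such that

$$\langle\Sigma^{11},Z\rangle>\langle\Sigma^{22},\hat Z\rangle\quad\text{for every real nonzero }Z\ge0.$$

In particular, $\Sigma^{11}>0$. The graph of $\Phi=\Sigma^{21}(\Sigma^{11})^{-1}$ lies in $\Lambda$, and $\Phi\Sigma^{11}\Phi^T\le\Sigma^{22}$. Take for $Z$ the real part of a positive semidefinite eigenvector for $\rho(\Phi)$. We obtain $\rho(\Phi)<1$. By (11), $\omega$ vanishes on the whole space, a contradiction. ∎

For the next lemma, let $\Lambda$ be real. Let $U$ be real, isotropic, and invariant with $\rho\le1$, and put $V=U^\omega$. The forms $\omega$ and $h$ descend to $V/U$, which we identify with a standard space through a real symplectic basis. The symplectic reduction of a Lagrangian subspace is Lagrangian. So the image $\Lambda'$ of $\Lambda\cap(V\times\hat V)$ is a real relation on $V/U$.

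**Lemma A.4.**

1. *If a tuple is invariant for $\Lambda'$ with $\rho\le1$, its preimage in $V$ is invariant for $\Lambda$ with $\rho\le1$.*
2. *If $\ell\supset U$ is a real, regular, isolated solution of $\Lambda$, then $\ell/U$ is one of $\Lambda'$.*

*Proof.* 1) Let $\Phi$ be the dynamics of $U$, and $\Phi'$ that of the given tuple. Choose a basis of a complement of $U$ in the preimage. For each basis vector $\xi$, there is $(\xi+u,\zeta)\in\Lambda$ with $u\in U$ and with $\zeta$ representing $\Phi'(\xi+U)$. Subtract $(u,\Phi u)$. This defines a block triangular dynamics with diagonal blocks $\Phi$ and $\Phi'$.

2) By regularity, the dynamics of $\ell$ restricts to that of $U$. It therefore induces a dynamics on $\ell/U$ with $\rho\le1$. If $(\xi,\zeta)\in\Lambda$ with $\xi\in U$ and $\zeta\in\hat\ell$, regularity gives $\zeta=\Phi\xi\in\hat U$. Hence $\ell/U$ is regular. By part 1, solutions near $\ell/U$ lift to solutions near $\ell$, so $\ell/U$ is isolated. ∎

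### C. The Recursion (5)

Put $U^t=(V^t)^\omega$. Suppose that $V^t$ is coisotropic and that $U^t$ is invariant with $\rho\le1$. Both hold for $t=0$.

By (12), the forms induced on $V^t/U^t$ by $\mathcal C(V^t)$ make up exactly the cone of Lemma A.3 for the reduced relation. If $Z'$ has the smallest kernel in that cone, then $V^{t+1}/U^t=\ker Z'$. We draw three conclusions.

* By Lemmas A.3(1) and A.4(1), $U^{t+1}$ is invariant with $\rho\le1$.
* By Lemma A.3(3), $V^{t+1}\ne V^t$ unless every $V_i^t$ is Lagrangian.
* By Lemmas A.4(2) and A.3(2), a real, regular, isolated solution contained in $V^t$ is contained in $V^{t+1}$.

Let $X$ be real symmetric with $\operatorname{gr}X\subset V^{nN}$. Then $V^0,\dots,V^{nN}$ are coisotropic, so these conclusions hold at every round. The total dimension starts at $2nN$ and decreases strictly until it reaches $nN$. Hence

$$\operatorname{gr}X\subset V^{nN}\quad\Longrightarrow\quad\operatorname{gr}X=V^{nN}=U^{nN}\text{ is invariant with }\rho\le1. \tag{20}$$

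If $P$ is an isolated real strong solution, the first and third conclusions give, by induction,

$$\operatorname{gr}P\subset V^{nN}. \tag{21}$$

### D. Proof of Theorems 3.1 and 4.1

By (20), (21), and Lemma A.1, it suffices to show that $X\in\mathcal P$ if and only if $\operatorname{gr}X\subset V^{nN}$.

We use the following fact for $A,B\ge0$. The inequality

$$\begin{bmatrix}A&S\\S^T&B\end{bmatrix}\ge0$$

implies $\operatorname{range}S\subset\operatorname{range}A$ and $\operatorname{range}S^T\subset\operatorname{range}B$. Conversely, these inclusions imply the inequality for a small positive multiple of $S$.

*Necessity.* We prove by induction that every feasible point satisfies

$$\operatorname{range}\Pi^t\subset(V^t)^\perp,\qquad\operatorname{range}D^t\subset V^t. \tag{22}$$

Assume (22) for $t$, and write $\mathcal W=\mathcal W(V^t)$. In (7a), $Z$ vanishes on $(JV^t)^\perp=U^t$. Also $\Gamma(\Pi^t)$, and hence $S^T$, vanishes on $\mathcal W$. So $Z\in\mathcal C(V^t)$, which gives the first inclusion for $t+1$.

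By (7b), $\operatorname{range}\Theta\subset\mathcal W$. Fix any $Z'\in\mathcal C(V^t)$. We claim that $Z'Y^s=0$ and that the range of $M^s$ lies in the kernel of the form $L(Z')|_{\mathcal W}$. This holds for $s=0$. If it holds for $s-1$, the block inequalities in (7c) give

$$\langle Z',S^s\rangle=\langle L(Z'),T^s\rangle=0.$$

Pairing the equation in (7c) with $Z'$ leaves

$$\langle Z',Y^s\rangle+\langle L(Z'),M^s\rangle=0.$$

Both terms are nonnegative, so both vanish, and the claim holds for $s$. Now (7d) gives the second inclusion for $t+1$. Finally, (7e) gives $\operatorname{gr}X\subset V^{nN}$.

*Sufficiency.* Let $\operatorname{gr}X\subset V^{nN}$, so that $U^t\subset V^{t+1}\subset V^t$ for $t<nN$. We construct variables with equality in (22). Assume equality for $t$.

Choose $Z\in\mathcal C(V^t)$ of largest range. The matrix $L(Z)$ differs from its compression to $\mathcal W$ by some $S+S^T$ with

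$$\operatorname{range}S\subset\mathcal W^\perp=\operatorname{range}\Gamma(\Pi^t).$$

After scaling $Z$ and $S$ down, (7a) holds and $\Pi^{t+1}$ has range $(V^{t+1})^\perp$. Let $\Theta$ be a small positive multiple of the projector onto $\mathcal W$.

Suppose that $Y^{s-1}$ and $M^{s-1}$ have been chosen, with ranges $\mathcal Y$ and $\mathcal N$ such that $U^t\subset\mathcal Y\subset V^{t+1}$ and $\mathcal N\subset\mathcal W$. This holds for $s=1$. Consider two sets of pairs of forms:

* the linear space of pairs $(Z'|_{V^t},\,L(Z')|_{\mathcal W})$, with $Z'$ symmetric;
* the relatively open convex cone of pairs of positive semidefinite forms on $V^t$ and $\mathcal W$ whose kernels are exactly $\mathcal Y$ and $\mathcal N$.

If the sets meet, extending the first form by zero on $(V^t)^\perp$ gives an element of $\mathcal C(V^t)$. This forces $\mathcal Y=V^{t+1}$.

So if $\mathcal Y\ne V^{t+1}$, the sets are disjoint. Some linear functional then vanishes on the first and is positive on the second [15, Theorem 11.2]. Represent it by symmetric $Y',M'$ with ranges in $V^t,\mathcal W$. Then $Y'+L^*(M')=0$. The compressions of $Y'$ to $\mathcal Y^\perp$ and of $M'$ to $\mathcal N^\perp$ are positive semidefinite and not both zero. If instead $\mathcal Y=V^{t+1}$, take $Y'=M'=0$.

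Let $Y^s$ and $M^s$ be these compressions plus the projectors onto $\mathcal Y$ and $\mathcal N$, respectively. We can write

$$Y'=Y^s+S^s+(S^s)^T,\qquad M'=M^s+T^s+(T^s)^T,$$

with $\operatorname{range}S^s\subset\mathcal Y$, $\operatorname{range}T^s\subset\mathcal N$, and $\operatorname{range}(T^s)^T\subset\mathcal W$. A small common multiple of these four variables satisfies (7c). By the claim in the necessity part, $\operatorname{range}Y^s\subset V^{t+1}$.

The total dimension of the two ranges increases at each step until $\mathcal Y=V^{t+1}$, and it cannot exceed $m$. Hence $Y^m$ has range $V^{t+1}$. Take $D^{t+1}$ to be a small positive multiple of $Y^m$. After the last round, (7e) holds for large $\tau$. ∎

### E. Proof of Theorem 3.2

*1 implies 3.* The perturbed relations converge to $\Lambda$, since for (1) they are parametrized injectively by $w$, continuously in the data. They are dissipative by (13). By Lemma A.2, for large $\nu$ they have solutions $\ell^\nu\to\operatorname{gr}P$. Lemma A.1 and (11) give $\ell^\nu=\operatorname{gr}X^\nu$.

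*3 implies 2.* Let $X$ be strong with $\operatorname{Im}X\ge0$. For every $\varepsilon>0$, it is a stabilizing solution for the data $A-\varepsilon I$ and $Q+2\varepsilon X$. Hence $X=P$.

Clearly 2 implies 1. ∎

### F. Proof of Theorem 3.3

Case 3 is immediate. In case 2, the tuple $P+\Delta$ solves (1) exactly when $\mathcal L_P(\Delta)=\Delta G\Delta$. If such nonzero $\Delta$ with $\operatorname{Im}\Delta\ge0$ tended to zero, a cluster point of $\Delta/\|\Delta\|$ would violate the hypothesis.

In case 1, translating the unknown by a feasible point of (3) reduces us to $Q\ge0$. By [1, Theorem 3.1], the equations with weights $Q$ and $Q+\varepsilon I$ have maximal solutions $P$ and $P^\varepsilon\ge P\ge0$. As $\varepsilon\downarrow0$, the $P^\varepsilon$ decrease to a solution, which must be $P$. Pairing $\mathcal L_{P^\varepsilon}(P^\varepsilon)<0$ with the adjoint eigenvector of Theorem 2.1 shows that $P^\varepsilon$ is stabilizing. So $P$ is strong.

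Let $X$ be any strong solution with $\operatorname{Im}X\ge0$. Put $\Delta=X-P$, $F=A-GP$, and $F'=A-GX$. Subtracting the equations gives

$$F_i^T\Delta_i+\Delta_iF_i'+\sum_j\pi_{ij}\Delta_j=0,\qquad\mathcal L_X(\Delta)=-\Delta^*G\Delta. \tag{23}$$

Call a tuple of subspaces $U_i\subset\mathbb C^n$ *closed* if $F_i'U_i\subset U_i$, and $U_i\subset U_j$ whenever $\pi_{ij}>0$. Let $U$ be the largest closed tuple in $\ker\Delta$. Since $\operatorname{Im}\Delta\ge0$, the equation $\Delta_ix=0$ implies $(\operatorname{Im}\Delta_i)x=0$, and hence $\Delta_i^*x=0$. The sesquilinear forms $\Delta_i$ therefore descend to $\mathbb C^n/U_i$.

Suppose that these quotients are not all zero. The system $\dot y=F'_{r(t)}y$ induces a system on them. Its second-moment generator has an eigenvector $\Sigma\ge0$ with eigenvalue $\alpha\le0$. The preimages of the ranges of the $\Sigma_i$ form a closed tuple $U'\supsetneq U$. For $y(0)\in U'_{r(0)}$, the second moment of $y(t)$ modulo $U$ is $O(e^{\alpha t})$.

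By (23), the expectation of $x(t)^T\Delta_{r(t)}y(t)$ is constant when $\dot x=F_{r(t)}x$. There are two cases.

* If $\alpha<0$, this expectation tends to zero, because $P$ is strong. Thus $\Delta U'=0$.
* If $\alpha=0$, pairing the second identity in (23) with $\Sigma$ gives $B^T\Delta U'=0$, because $R>0$. The expectation then stays constant when $F$ is replaced by a mean-square stable closed loop $A+BK$. Again it tends to zero, and $\Delta U'=0$.

Both cases contradict the choice of $U$. Hence $\Delta=0$, and $P$ is isolated. ∎

### G. Proof of Theorem 5.1

We reduce from the NP-complete problem PARTITION [9]: given positive integers $c_1,\dots,c_l$, decide whether $\sum_kc_ky_k=0$ for some signs $y_k$. Let $n=l+1$, with unit vectors $e_0,\dots,e_l$.

Mode $0$ is absorbing, with $A_0=Q_0=0$, $B_0=I$, and $R_0^{-1}=G_0=\operatorname{diag}(l,-1,\dots,-1)$. Its equation is $X_0G_0X_0=0$. Since $G_0$ is invertible with one positive eigenvalue, the real solutions are $X_0=\pm yy^T$ with $y^TG_0y=0$. The closed-loop matrix $-G_0X_0$ is nilpotent.

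Consider the pairs

$$(a,\beta)=(e_0,1),\ \dots,\ (e_l,1),\ \big((0,c_1,\dots,c_l),0\big).$$

For each pair and each $\sigma=\pm1$, add a mode $i$ that jumps only to mode $0$, at rate one, with

$$A_i=\frac{aa^T}{|a|^2}-\frac12I,\qquad B_i=[\,a\ \ 0\ \cdots\ 0\,],\qquad R_i=\sigma I,\qquad Q_i=-\beta aa^T.$$

Each mode is stabilizable and the coupling is triangular, so (2) is mean-square stabilizable.

Evaluating the equation of mode $i$ at $a$ gives

$$\sigma(a^TX_ia)^2=a^TX_0a-\beta.$$

Both signs occur. A real solution therefore has $a^TX_0a=\beta$ and $a^TX_ia=0$. It follows that $X_0=yy^T$ with $y\in\{\pm1\}^n$ and $\sum_kc_ky_k=0$.

Conversely, fix such an $X_0$. In an orthonormal basis starting with $a/|a|$,

$$A_i-\tfrac12I=\operatorname{diag}(0,-I),\qquad X_0+Q_i=\begin{bmatrix}0&b^T\\b&C\end{bmatrix}.$$

The equation of mode $i$ then has exactly one real symmetric solution,

$$X_i=\begin{bmatrix}0&b^T\\b&\frac12\big(C-\sigma|a|^2bb^T\big)\end{bmatrix}.$$

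The matrix $A_i-\frac12I-G_iX_i$ is triangular with eigenvalues $0$ and $-1$. So $\mathcal L_X$ is block triangular with spectrum in $\{0,-1,-2\}$.

Thus the real solutions are finitely many, all of them are strong, and one exists exactly when the PARTITION instance is solvable. ∎

## References

[1] M. Ait Rami and L. El Ghaoui, "LMI optimization for nonstandard Riccati equations arising in stochastic control," *IEEE Trans. Automat. Contr.*, vol. 41, pp. 1666–1671, 1996.

[2] M. Ait Rami and X. Y. Zhou, "Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls," *IEEE Trans. Automat. Contr.*, vol. 45, pp. 1131–1143, 2000.

[3] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *J. Math. Anal. Appl.*, vol. 83, pp. 495–530, 1981.

[4] S. Campbell and J. Daughtry, "The stable solutions of quadratic matrix equations," *Proc. Amer. Math. Soc.*, vol. 74, pp. 19–23, 1979.

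[5] T. Damm, *Rational Matrix Equations in Stochastic Control*. Springer, 2004.

[6] V. Dragan and I. G. Ivanov, "Computation of the stabilizing solution of game theoretic Riccati equation arising in stochastic $H_\infty$ control problems," *Numer. Algorithms*, vol. 57, pp. 357–375, 2011.

[7] M. D. Fragoso, O. L. V. Costa, and C. E. de Souza, "A new approach to linearly perturbed Riccati equations arising in stochastic control," *Appl. Math. Optim.*, vol. 37, pp. 99–126, 1998.

[8] G. Freiling, V. Mehrmann, and H. Xu, "Existence, uniqueness, and parametrization of Lagrangian invariant subspaces," *SIAM J. Matrix Anal. Appl.*, vol. 23, pp. 1045–1069, 2002.

[9] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[10] J. W. Helton, R. Rashidi Far, and R. Speicher, "Operator-valued semicircular elements: Solving a quadratic matrix equation with positivity constraints," *Int. Math. Res. Not.*, 2007; arXiv:math/0703510.

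[11] A. Lanzon, Y. Feng, B. D. O. Anderson, and M. Rotkowitz, "Computing the positive stabilizing solution to algebraic Riccati equations with an indefinite quadratic term via a recursive method," *IEEE Trans. Automat. Contr.*, vol. 53, pp. 2280–2291, 2008.

[12] X. Li, X. Y. Zhou, and M. Ait Rami, "Indefinite stochastic linear quadratic control with Markovian jumps in infinite time horizon," *J. Global Optim.*, vol. 27, pp. 149–175, 2003.

[13] C. Paige and C. Van Loan, "A Schur decomposition for Hamiltonian matrices," *Linear Algebra Appl.*, vol. 41, pp. 11–32, 1981.

[14] M. V. Ramana, "An exact duality theory for semidefinite programming and its complexity implications," *Math. Program.*, vol. 77, pp. 129–162, 1997.

[15] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[16] J. Sun, J. Yong, and S. Zhang, "Linear quadratic stochastic two-person zero-sum differential games in an infinite horizon," *ESAIM Control Optim. Calc. Var.*, vol. 22, pp. 743–769, 2016.

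[17] J. Sun, L. Yuan, and X. Zuo, "Maximal stabilizable subspace of stochastic linear systems," arXiv:2612.42254, 2026.

[18] Y. Wang, "A nested iterative algorithm for zero-sum linear-quadratic stochastic differential games in an infinite horizon," arXiv:2511.01538, 2025.

[19] Y. Wang, "A convergent algorithm based on deterministic approximation for a large class of regime-switching generalized stochastic game-theoretic Riccati differential equations," arXiv:2511.06920, 2025.

[20] F. Wu, X. Li, J. Xiong, and X. Zhang, "Stochastic linear-quadratic differential game with Markovian jumps in an infinite horizon," arXiv:2408.12818, 2024.
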